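# The Size of Model-Independent Representations in Decentralized Stochastic Control with Partial History Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider teams of agents that must fix their common memory before they know the model of the system. Arabneydi and Mahajan obtain such a memory by truncating an Incrementally Expanding Representation, and their generic construction is a tree of histories. We ask whether some other memory is always much smaller, and show that the answer is no. Let $m$ be the number of common observations, $\beta$ the discount factor, and $N=\log(1/\epsilon)/\log(1/\beta)$. A tree with $O(m^N)$ states supports an $\epsilon$-optimal strategy in every model. For a system with two hidden states, one unknown probability and one unknown cost, the smallest model-independent memory with this property has $m^{N-\Theta(\sqrt N)}$ states. Once the probability is known, $\epsilon^{-2-o(1)}$ states suffice. We also determine the effect of partial knowledge. If the probability is known to within $\epsilon^a$ for small $a$, the worst-case exponent of $1/\epsilon$ has order $1/(a+\log(1/\beta))$. Finally, one redundant bit in the prescriptions reduces the exponent to a constant that does not depend on $\beta$.

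## 1. INTRODUCTION

### 1.1 Motivation

Agents that learn together need a state on which they all agree. Under partial history sharing (PHS), the common information approach [2] supplies one, namely the belief of a virtual coordinator. Updating this belief requires the model. Arabneydi and Mahajan [1] replace it by an Incrementally Expanding Representation (IER). This is an automaton whose transitions do not depend on the unknowns and whose state determines the belief in each candidate model. They truncate it at depth $N$ and learn a strategy on the remaining states, with an error of order $\beta^N$.

Their generic IER has exponentially many states in $N$, whereas their broadcast example admits one with linearly many. It is natural to ask whether a small representation always exists when the system itself is small, particularly if the representation only has to support a good strategy.

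Earlier work on finite memory falls into two groups. In the first, the memory is designed for a known model. Examples are belief grids [3] and the recent converse bounds of Kutay, Eryilmaz and Shroff [4]. With $d$ hidden states, a grid with $\epsilon^{-d-o(1)}$ points suffices, so no converse of this kind can have an exponent above $d$.

In the second group, a given memory is analyzed. Examples are sliding windows [5], memory traces [6] and approximate information states [7]. Sharan et al. [8] prove lower bounds on window length using models with many hidden states. Eberhard, Muehlebach and Vernade [6] show that an exponential moving average can be far more economical than a window. We know of no lower bound that covers all model-independent memories and exceeds what a known model requires. We prove such bounds here, with matching constructions.

The model and the problem are given in Sections 1.3 and 1.4. Section 2 contains an estimate for polynomials. Section 3 constructs representations in two steps, and Section 4 discusses their implementation and redundant prescriptions. Section 5 proves the converse results on an example.

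### 1.2 Notation

Logarithms are natural unless a base is shown, and $|\cdot|_1$ is the $\ell^1$ norm. The prefixes of a word include the empty word and the word itself. Asymptotic statements refer to $\epsilon\to0$ with the other parameters fixed. Throughout,
$$N=\frac{\log(1/\epsilon)}{\log(1/\beta)},\qquad\text{so that}\qquad \beta^N=\epsilon .$$

### 1.3 System Model

By [2], a finite PHS system is equivalent to a partially observed Markov decision process controlled by a coordinator. The optimal costs coincide, and the agents can execute any coordinator strategy without communication. We work with this equivalent form.

The hidden state collects the plant state and the local information, and takes $d$ values. At each time the coordinator chooses a *prescription* $\gamma$ from a finite set $\mathcal G$, which tells each agent how to act on its local information. It then receives a *common observation* $z\in\mathcal Z$, where $m=|\mathcal Z|\ge2$.

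A model $\theta$ consists of an initial law $\pi_\emptyset$, a per-step cost bounded in absolute value by $L$, and matrices
$$P_{\gamma,z}(x,x')=\mathbb P(X_{t+1}=x',\,Z_t=z\mid X_t=x,\,\Gamma_t=\gamma).$$
A history is a word $h\in(\mathcal G\times\mathcal Z)^t$, and $\pi_h$ is the belief after $h$. Let $J_\theta$ be the expected total cost with discount factor $\beta\in(0,1)$, and let $J^*_\theta$ be its optimal value. Put $V=L/(1-\beta)$.

### 1.4 Problem Formulation

The agents know only that $\theta$ belongs to a class $\Theta$.

**Definition 1.** A *representation* is a finite set $\mathcal S$ with an initial state $s^*$ and an update $\tilde f:\mathcal S\times\mathcal G\times\mathcal Z\to\mathcal S$. Its state after history $h$ is $s_h$. Its *loss* in model $\theta$ is
$$\Lambda(\theta)=\min_{\psi:\mathcal S\to\mathcal G}J_\theta(\psi)-J^*_\theta .$$

The representation is the same for every $\theta\in\Theta$, as in feature (F2) of [1]. The strategy $\psi$ may depend on $\theta$, because it is the object to be learned. The strategies returned by the algorithm of [1] have this form, once any states used during a reset are counted. A lower bound on $\Lambda$ therefore applies to every choice of IER, truncation and learning rule.

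**Problem 1.** Determine $\mathsf S_\Theta(\epsilon)$, the least number of states of a representation with $\Lambda(\theta)\le\epsilon$ for all $\theta\in\Theta$.

### 1.5 Main Difficulties

No single model can witness a large lower bound, because every single model has a small representation. Moreover, confusing two histories is harmless unless they call for different decisions. Finally, the update reads the prescriptions, so a strategy can use its own choices to write information about $\theta$ into the memory. A converse must account for all such uses, and Section 4 shows that they can be very effective.

### 1.6 Contributions

1) We show that the tree is essentially optimal. Every class has $\mathsf S_\Theta(\epsilon)=O(m^N)$ (Theorem 1), and a class with two hidden states has $\mathsf S_\Theta(\epsilon)=m^{N-\Theta(\sqrt N)}$ (Theorem 3). The worst-case size is thus
$$\epsilon^{-\log m/\log(1/\beta)+o(1)} .$$
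For $m=2$ and $\beta=0.99$ this exponent is about $69$, whereas a known model needs an exponent of at most $2$.

2) We quantify the value of partial knowledge in this class. If the unknown probability lies in any fixed interval, however short, a sliding window has the optimal exponent when the loss is averaged over the unknown cost (Theorem 4). For intervals of length $\epsilon^a$ we find the order of the worst-case exponent (Theorem 5).

3) We identify the role of the prescriptions. If they contain a redundant bit, one representation with exponent $2d\log_2(2m)$ serves all models with $d$ hidden states (Theorem 2). If instead the belief must be approximately recoverable after every history, the generic IER of [1] has the optimal exponent in the worst case (Theorem 6).

## 2. Preliminaries on Polynomials with Bounded Coefficients

Let $\mathcal F_m$ be the set of polynomials with integer coefficients in $[-m,m]$ and nonzero constant term. Borwein, Erdélyi and Kós [9] showed that such a polynomial cannot be uniformly too small near $1$. We need an averaged variant on short intervals. The method, and the $\sqrt N$ scale to which it leads, come from their work.

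**Lemma 1.** Let $f\in\mathcal F_m$ and $0<\delta\le1/8$. For every interval $I\subset[\delta,2\delta]$ of length $\rho>0$,
$$\frac1\rho\int_I\log|f(1-p)|\,dp\ \ge\ -\frac{64\log(4m)}{\delta}\,\log\frac{e\delta}{\rho}.$$

*Proof.* For $|\zeta|<1$ put $x=\zeta/(2-\zeta)$. Then $|x|<1$ and
$$\frac{|1-x|^2}{1-|x|^2}=\frac{|1-\zeta|^2}{1-\operatorname{Re}\zeta}\le2 .$$
Since $|f(x)|\le m/(1-|x|)$, the rational function $g(\zeta)=(1-x)^2f(x)/(4m)$ has modulus at most $1$ on the closed unit disc. Also $|g(0)|\ge1/(4m)$.

The point $x=1-p$ corresponds to $\zeta=\sigma(p)=1-p/(2-p)$. On $I$ we have $\delta/2\le1-\sigma\le2\delta$ and $|\sigma'|\ge1/2$.

The Poisson–Jensen formula writes $\log(1/|g(\sigma)|)$ as the Poisson integral of its nonnegative boundary values, plus one term for each zero $\alpha$ of $g$ in the open disc:
$$G(\sigma,\alpha)=\tfrac12\log\Big(1+\frac{(1-|\alpha|^2)(1-\sigma^2)}{|\sigma-\alpha|^2}\Big).$$
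We compare each contribution with its value at the origin.

The Poisson kernel at $\sigma$ is at most $4/\delta$ times the kernel at $0$. For a zero $\alpha$, let $\omega=1-|\alpha|$. Then $\omega\le G(0,\alpha)$ and $(1-|\alpha|^2)(1-\sigma^2)\le8\omega\delta$.

If $\omega\le\delta/4$, then $|\sigma-\alpha|\ge\delta/4$, so $G(\sigma,\alpha)\le64\omega/\delta$.

If $\omega>\delta/4$, choose $p_\alpha\in I$ so that $\sigma(p_\alpha)$ is nearest to $\operatorname{Re}\alpha$. Then $|\sigma(p)-\alpha|\ge|p-p_\alpha|/2$. The inequality $\log(1+ct)\le c\log(1+t)$, used with $c=4\omega/\delta>1$, gives
$$G(\sigma(p),\alpha)\le\frac{2\omega}{\delta}\log\Big(1+\frac{8\delta^2}{(p-p_\alpha)^2}\Big).$$
The average of this logarithm over $I$ is at most
$$\frac2\rho\int_0^\rho\log\frac{9\delta^2}{v^2}\,dv=4\log\frac{3e\delta}{\rho}\le9\log\frac{e\delta}\rho .$$

Thus the average of each contribution is at most $64\delta^{-1}\log(e\delta/\rho)$ times its value at the origin. Those values sum to $\log(1/|g(0)|)\le\log(4m)$. Since $|f(1-p)|\ge|g(\sigma(p))|$, the lemma follows. ∎

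## 3. Approach

We construct representations in two steps. The first is a standard reduction from control to belief estimation. The second builds a memory from which the belief can be estimated in every candidate model.

### 3.1 Step 1: From Approximate Beliefs to Strategies

Fix $\theta$. Let $Q(\pi,\gamma)$ be the optimal action-value function and $H_t$ the random history of length $t$.

**Lemma 2.** Let $B$ map memory states to beliefs, and let $\psi(s)$ minimize $Q(B(s),\cdot)$. For every $T$,
$$J_\theta(\psi)-J^*_\theta\le2V\sum_{t<T}\beta^t\,\mathbb E^\psi|\pi_{H_t}-B(s_{H_t})|_1+\frac{2V\beta^T}{1-\beta}.$$

*Proof.* Telescoping the Bellman equation expresses the left side as the expected discounted sum of the gaps $Q(\pi_h,\psi(s_h))-\min_\gamma Q(\pi_h,\gamma)$. Each $Q(\cdot,\gamma)$ is an infimum of linear functions with coefficients in $[-V,V]$. Hence each gap is at most $2V$, and also at most $2V|\pi_h-B(s_h)|_1$. ∎

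### 3.2 Step 2: Finite-State Representations

When the unknown probabilities are known approximately, we store a truncated Taylor expansion of the belief as a function of those probabilities.

**Theorem 1.**

(a) Every class satisfies $\mathsf S_\Theta(\epsilon)=O(m^N)$.

(b) Let the initial law and the matrices $P_{\gamma,z}$ be fixed polynomials in $p\in[0,1]^k$, and let the costs be arbitrary subject to the bound $L$. If $p$ is known to lie in a cube of side $\rho=\epsilon^a$, where $a>0$, then, uniformly over the cubes,
$$\mathsf S_\Theta(\epsilon)\le\epsilon^{-D-o(1)},\qquad D=d\binom{\lfloor1/a\rfloor+k}{k}.$$
In particular, if the initial law and the matrices are known, then $\epsilon^{-d-o(1)}$ states suffice, uniformly over all such models.

*Proof.* (a) Store the observations until there are $T$ of them, and then enter an absorbing state. A deterministic optimal strategy is a function of the observations alone, so it can be followed for $T$ steps. The loss is at most $2V\beta^T$. Take $T=N+O(1)$.

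(b) Put $T=\lceil\log^2(1/\epsilon)\rceil$, $K=\lfloor1/a\rfloor$ and $\eta=\epsilon/T^2$. Write $p=p_0+\xi/T$, where $p_0$ is the center of the cube. For small $\epsilon$, the true value of $\xi$ satisfies $|\xi|_\infty\le\rho T\le1$.

For a row vector $y$ of polynomials in $\xi$, let $\|y\|$ be the sum of the absolute values of all its coefficients. At $\xi=0$ the matrices $P_{\gamma,z}$ are nonnegative and their sum over $z$ is stochastic. Their other coefficients are $O(1/T)$. Hence, for a constant $C$ independent of $p_0$,
$$\|\pi_\emptyset\|\le1+C/T,\qquad\sum_z\|yP_{\gamma,z}\|\le(1+C/T)\|y\|. \tag{1}$$

Define $R(y)$ as follows. Divide $y$ by $\|y\|$, delete the monomials of degree above $K$, and round the remaining $D$ coefficients toward zero to multiples of $\eta$. Set $R(0)=0$. Then $\|R(y)\|\le1$, and $R$ takes at most $(2/\eta+1)^D=\epsilon^{-D-o(1)}$ values. At the true $\xi$,
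$$\big|y(\xi)-\|y\|\,R(y)(\xi)\big|_1\le\vartheta\|y\|,\qquad\vartheta=D\eta+(\rho T)^{K+1}. \tag{2}$$
Because $a(K+1)>1$, we have $\vartheta=O(\epsilon/T^2)$.

The representation is $s^*=R(\pi_\emptyset)$ and $\tilde f(s,\gamma,z)=R(sP_{\gamma,z})$. It does not depend on the true $\xi$.

For the analysis, define $c_\emptyset=\|\pi_\emptyset\|$ and $c_{h\gamma z}=c_h\|s_hP_{\gamma,z}\|$. Let $v_h$ be the true unnormalized belief, that is, $\pi_\emptyset$ multiplied by the matrices along $h$. Fix a strategy, and let the sums below run over the $m^t$ histories of length $t<T$ that it generates.

By (1), $\sum_hc_h\le e^C$. The true matrices satisfy $\sum_z|uP_{\gamma,z}|_1\le|u|_1$ for every real vector $u$. Induction using (2) therefore gives
$$\sum_h|v_h-c_hs_h(\xi)|_1\le(t+1)e^C\vartheta .$$

Let $B(s)$ be the normalized positive part of $s(\xi)$, or any belief if that part vanishes. Since $v_h\ge0$,
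$$|v_h|_1\,|\pi_h-B(s_h)|_1\le2|v_h-c_hs_h(\xi)|_1 .$$
The probability of $h$ is $|v_h|_1$, so the expected belief error is $O(\epsilon/T)$ for every $t<T$. Lemma 2 now gives loss $o(\epsilon)$.

The last assertion is the case $k=0$, in which $C=0$ and the construction is an ordinary belief grid. ∎

## 4. Decentralized Implementation

Each agent can maintain the memory state on its own, since it sees the common observation and can compute the whole prescription $\psi(s)$. It can therefore also compute parts of the prescription that have no physical effect. Such parts arise, for instance, when an agent is told what to do with a value of its local information that cannot occur.

Actions that write to memory were studied in [11], [12]. The next result shows that a single such bit per step removes the dependence of the exponent on $\beta$.

**Theorem 2.** Suppose $\mathcal G=\mathcal G_0\times\{0,1\}$, and in every model of $\Theta$ neither the matrices nor the cost depend on the second coordinate. Then
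$$\mathsf S_\Theta(\epsilon)\le\epsilon^{-2d\log_2(2m)-o(1)}.$$

*Proof.* By Theorem 1(b), each $\theta$ has its own $\epsilon$-optimal controller, which uses $\mathcal G_0$ and has at most $2^b=\epsilon^{-d-o(1)}$ states. Here $b$ does not depend on $\theta$. Substituting the controller's strategy into its update gives a machine driven by observations alone. Label its states by $b$-bit strings, with the initial state labeled by zeros.

Divide time into blocks of length $b$. The common representation stores a triple $(q,u,v)$:

- $q$ is a $b$-bit string, initially zero;
- $u$ is the observation word of the previous block, initially empty;
- $v$ lists the pairs (redundant bit, observation) seen so far in the current block.

Each new pair is appended to $v$. When $v$ reaches length $b$, its bits replace $q$, its observations replace $u$, and $v$ is emptied. This rule does not involve $\theta$.

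The strategy for $\theta$ maintains the following invariant: running the machine from $q$ on $u$ gives its state $q^+$ at the start of the current block. From $q^+$ and $v$, the strategy computes the current machine state and issues the controller's prescription. As the redundant bit it issues the next bit of the label of $q^+$. This preserves the invariant at the end of the block, so the controller is simulated exactly.

There are at most $2^b(m^b+1)(2m)^b\le2(2m)^{2b}$ triples, which gives the bound. ∎

## 5. Example: A Buffer without Acknowledgments

### 5.1 Problem Formulation

One agent holds a bit $X_t$, which it observes privately, and has no decision to make. The initial bit is uniform. At each time an independent uniform symbol $Z_t\in\{0,\dots,m-1\}$ is announced to both agents. With unknown probability $p$, the bit is redrawn and equals $1$ with probability $Z_t/(m-1)$. Otherwise it is unchanged. For $m=2$, this is a buffer that receives a broadcast bit with probability $p$. (To obtain the state-space form of [1], append the last announced symbol to the state.)

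Before $Z_t$ is announced, the second agent chooses $U_t\in\{0,1\}$ and incurs the cost $U_t(\tau-X_t)$, where $\tau\in[0,1]$ is unknown. Thus $d=2$, $\mathcal G=\{0,1\}$ and $\theta=(p,\tau)$.

Write $\lambda=1-p$. In this section $\pi_u$ denotes the probability that the bit is $1$ after the observation word $u$:
$$\pi_\emptyset=\tfrac12,\qquad\pi_{uz}=\lambda\pi_u+\frac{pz}{m-1}. \tag{3}$$
This is a memory trace in the sense of [6], with an unknown forgetting factor.

Actions do not affect the dynamics. Action $1$ is optimal when $\pi_u>\tau$, action $0$ is optimal when $\pi_u<\tau$, and a wrong action loses $|\pi_u-\tau|$.

By (3), two distinct words of the same length $n$ satisfy
$$\pi_u-\pi_{u'}=\frac{p}{m-1}\,\lambda^jf(\lambda) \tag{4}$$
for some $j<n$ and $f\in\mathcal F_m$ that do not depend on $p$.

### 5.2 A Converse for Arbitrary Representations

We pair up words that the memory confuses and then average over the model. Averaging over $\lambda$ to separate sums such as (3) is familiar from the study of Bernoulli convolutions [10]. To prevent the strategy from writing to memory at no cost, we use words along which action $0$ is optimal until the last step.

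**Lemma 3.** Let $I\subset(0,1)$ be an interval of positive length, $\mu\in(0,1)$, $r\ge1$ and $W\subset\mathcal Z^n$. Suppose that for every $p\in I$:

1. $\pi_v\le1-\mu$ for every prefix $v$ of a word in $W$;
2. $\lambda^{r-1}\le\mu$.

If a representation has at most $|W|/2$ states, then the average of its loss over $I\times[0,1]$ is at least
$$\Big(\frac\beta m\Big)^{n+r}\frac{\mu^2|W|}{16m^2}\ \inf_{f\in\mathcal F_m}\frac1{|I|}\int_Ip^4\lambda^{2(n+r)}f(\lambda)^2\,dp .$$

*Proof.* Extend each $u\in W$ by $r$ copies of the symbol $m-1$. Group the extended words by the memory state they reach when action $0$ is used throughout. Each group leaves at most one word unpaired. We can therefore form at least $|W|/4$ disjoint pairs with the two words of each pair in the same group. The pairs do not depend on $(p,\tau)$.

Fix $(p,\tau)$ and a strategy $\psi$. For a word $w$ of length $n+r$, let $E(w)$ be the sum of the undiscounted losses that $\psi$ incurs at the prefixes of $w$. Observations are uniform and losses are nonnegative, so
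$$J_\theta(\psi)-J^*_\theta\ge(\beta/m)^{n+r}\sum_wE(w). \tag{5}$$

Consider a pair $w,w'$ extending $u,u'$, named so that $\pi_u\le\pi_{u'}$ at this value of $p$. After $j$ of the appended symbols, the belief along $w$ is $1-\lambda^j(1-\pi_u)$, and similarly for $w'$. Put
$$y'=\pi_{w'},\qquad y=\max\{\pi_w,\ 1-\lambda^{r-1}(1-\pi_{u'})\}.$$
By the two hypotheses, every prefix of $w$ and every proper prefix of $w'$ has belief at most $y$. Using (4),
$$y'-y=\min\{\lambda^r(\pi_{u'}-\pi_u),\ p\lambda^{r-1}(1-\pi_{u'})\}\ \ge\ \frac\mu m\,p^2\lambda^{n+r}|f(\lambda)|, \tag{6}$$
where $f\in\mathcal F_m$ depends only on the pair.

Suppose $y<\tau<y'$. If $\psi$ uses action $1$ at a proper prefix of either word, it loses at least $\tau-y$ there. Otherwise the two words lead to the same memory state, and $\psi$ takes the same action after both. That action is wrong after one of them. In either case,
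$$E(w)+E(w')\ge\min\{\tau-y,\ y'-\tau\}.$$
The right side does not depend on $\psi$, and its integral over $y<\tau<y'$ is $(y'-y)^2/4$. Sum over the pairs in (5), apply (6), and average over $p$. ∎

**Remark 1.** The proof uses only the number of values the memory can take at a single time. The lemma therefore also covers time-varying strategies and arbitrary model-independent functions of the history, recursive or not. By conditioning on the seed, it covers the shared random number generator allowed in [1].

**Lemma 4.** There is a constant $C_0\ge1$, depending only on $m$, with the following property. Let $0<\delta\le1/8$, and let $I\subset[\delta,2\delta]$ have length $\rho>0$. Every representation with at most $m^n2^{-16n\delta-2}$ states satisfies
$$\sup_{I\times[0,1]}\Lambda\ \ge\ \beta^{n+2/\delta}\exp\Big(-C_0n\delta-\frac{C_0}\delta\log\frac{e\delta}\rho\Big).$$

*Proof.* Let $b=\lfloor1/(8\delta)\rfloor$. Then $b\ge1/(16\delta)$, and $pb\le1/4$ on $I$. Split a word of length $n$ into blocks of length $b$, the last of which may be shorter. Let $W$ consist of the words in which every block has average at most $(m-1)/2$. The symmetry $z\mapsto m-1-z$ gives
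$$|W|\ge m^n2^{-\lceil n/b\rceil}\ge m^n2^{-16n\delta-1}.$$

Suppose a block of such a word starts with belief at most $4/7$. Inside the block, the belief is at most $4/7+pb/2<0.7$. Since $\lambda^b\le1-pb+(pb)^2/2\le1-7pb/8$, the belief after a full block is at most $\frac47\lambda^b+pb/2\le\frac47$. The initial belief is $1/2$, so the first hypothesis of Lemma 3 holds with $\mu=0.3$.

The second holds with $r=\lfloor2/\delta\rfloor$, because $\lambda^{r-1}\le e^{-2+2\delta}<0.3$.

On $I$ we have $p\ge\delta$ and $\lambda\ge e^{-3\delta}$. By Jensen's inequality and Lemma 1, the average of $f(\lambda)^2$ is at least $\exp\big(-128\log(4m)\,\delta^{-1}\log(e\delta/\rho)\big)$. Substitute these estimates into Lemma 3. The factors $m^{-r}$ and $\delta^4$ and the remaining constants are all at least $e^{-C/\delta}$, with $C$ depending only on $m$. ∎

### 5.3 No Knowledge of the Parameters

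**Theorem 3.** Let $\Theta=[0,1]^2$. There are constants $c,C>0$, depending on $m$ and $\beta$, such that for all small $\epsilon$,
$$m^{N-C\sqrt N}\le\mathsf S_\Theta(\epsilon)\le m^{N-c\sqrt N}.$$

*Proof. Lower bound.* Apply Lemma 4 with $\delta=\rho=N^{-1/2}$ and $n=\lfloor N-C_1\sqrt N\rfloor$. The bound on the loss is at least $\beta^{n+2\sqrt N}e^{-2C_0\sqrt N}$. This exceeds $\beta^N=\epsilon$ if $C_1>2+2C_0/\log(1/\beta)$. Hence $\mathsf S_\Theta(\epsilon)>m^n2^{-16\sqrt N-2}$.

*Upper bound.* We first claim that, for large $n$, the words of length $n$ can be divided into at most $m^{3n/4+1}$ clusters such that any two words in a cluster satisfy
$$|\pi_u-\pi_{u'}|\le e^{-\sqrt n/40}\qquad\text{for all }p\in[0,1]. \tag{7}$$

Let $A=\sqrt n/20$. Substitute $p=A\xi/n$ and expand $\pi_u=\sum_ic_i\xi^i$. For complex $p$, (3) gives $|\pi_u|+1\le\frac32(1+|p|)^n$. Cauchy's estimate on $|\xi|=e^2$ then yields $|c_i|\le2e^{e^2A-2i}$. With $K=\lceil5A\rceil$, it follows that $\sum_{i>K}|c_i|\le e^{-2A}$.

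Cluster the words by their last $\lceil n/2\rceil$ symbols and by the cells containing $c_0,\dots,c_K$ in a grid of mesh $e^{-A}/(K+1)$. For large $n$, each coefficient ranges over at most $e^{9A}$ cells. The number of combinations of cells is thus at most $e^{50A^2}=e^{n/8}\le m^{n/4}$, which gives the stated number of clusters.

If $p\le A/n$, two words in a cluster have beliefs within $e^{-A}+2e^{-2A}\le e^{-A/2}$. If $p\ge A/n$, their common suffix gives the bound $\lambda^{n/2}\le e^{-A/2}$. This proves (7).

Now put $n=\lfloor N-\sqrt N/(80\log(1/\beta))\rfloor$, and choose an integer $T=N+O(1)$ with $\beta^T/(1-\beta)\le\epsilon/2$. The representation stores the observation word exactly until it has length $n$, and then replaces it by a fixed member of its cluster. It stores later observations exactly until $T$ have been seen, and then enters an absorbing state. It has at most $m^n+2m^{3n/4+1+T-n}+1=O(m^n)$ states.

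The strategy acts optimally for the stored word. By (3), the error in (7) does not grow as symbols are appended. The loss is therefore at most
$$\frac{\beta^ne^{-\sqrt n/40}}{1-\beta}+\frac\epsilon2,$$
which is at most $\epsilon$ for large $N$. ∎

### 5.4 Partial Knowledge of the Parameters

Theorem 3 uses values of $p$ that tend to zero. The same effect occurs in every fixed interval, and its exponent can be found exactly if we average over the cost. Let $\overline{\mathsf S}_I(\epsilon)$ be the least number of states for which $\int_0^1\Lambda(p,\tau)\,d\tau\le\epsilon$ for every $p\in I$. Clearly $\overline{\mathsf S}_I\le\mathsf S_{I\times[0,1]}$.

**Theorem 4.** Let $I=[p_1,p_2]\subset(0,1)$. If $p_1<p_2$, then $\overline{\mathsf S}_I(\epsilon)=\epsilon^{-\kappa+o(1)}$, where
$$\kappa=\frac{\log m}{\log(1/\beta)+2\log(1/(1-p_1))},$$
and a sliding window attains this exponent. If $p_1=p_2$, then $\overline{\mathsf S}_I(\epsilon)=O(\epsilon^{-1/2})$.

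*Proof.* Acting on an estimate $\hat\pi$ of $\pi$ loses $(\pi-\hat\pi)^2/2$ after integration over $\tau$.

If $p$ is known, round the belief to a grid of mesh $\eta$ after each update. The error stays below $\eta/p$, which proves the last assertion.

A window of length $n$ has at most $2m^n$ states. The belief computed from the window is exact for the first $n$ observations and has error at most $(1-p_1)^n$ afterwards. Its averaged loss is $O(\beta^n(1-p_1)^{2n})$, which proves the upper bound.

For the lower bound, fix $b\ge2$ and a subinterval $I'=[p_1,p']\subset I$ with $p'>p_1$. Let $n$ be a multiple of $b$. Let $W$ consist of the words in which each of the $n/b$ blocks of length $b$ contains a symbol other than $m-1$. Then $|W|=(m^b-1)^{n/b}$.

Initially, and immediately after any symbol other than $m-1$, we have $1-\pi\ge p/m$. Each step multiplies $1-\pi$ by at least $\lambda$. Hence Lemma 3 applies on $I'$ with $\mu=p_1(1-p_2)^{2b}/m$ and with $r$ independent of $n$.

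Next, $\inf_{f\in\mathcal F_m}\int_{I'}f(1-p)^2dp>0$. Otherwise a diagonal argument would give a sequence in $\mathcal F_m$ converging coefficientwise, and hence locally uniformly in the unit disc, to a function that vanishes on an interval. This is impossible, since the limit is analytic and has a nonzero constant term.

Thus a representation with at most $\frac12(m^b-1)^{n/b}$ states has averaged loss at least a constant times
$$\big[\beta(1-p')^2(1-m^{-b})^{1/b}\big]^n .$$
Take the largest admissible $n$ for which this bound exceeds $\epsilon$. Let $\epsilon\to0$, and then let $b\to\infty$ and $p'\to p_1$. ∎

For example, take $m=2$ and $\beta=0.99$. Knowing that $p\in[0.01,\,0.0101]$ leaves an exponent of about $23$, while knowing $p$ exactly gives at most $1/2$.

The transition between these regimes occurs when the length of the interval is a power of $\epsilon$. We return to the worst-case loss. Let $\kappa_-(a)$ and $\kappa_+(a)$ be the lower and upper limits, as $\epsilon\to0$, of
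$$\sup_{|I|=\epsilon^a}\frac{\log\mathsf S_{I\times[0,1]}(\epsilon)}{\log(1/\epsilon)},$$
where $I$ ranges over intervals in $[0,1]$.

**Theorem 5.** There are constants $a_0,c,C>0$, depending only on $m$, such that for every $\beta\in(0,1)$ and $0<a\le a_0$,
$$\frac c{a+\log(1/\beta)}\le\kappa_-(a)\le\kappa_+(a)\le\frac C{a+\log(1/\beta)}.$$
Moreover, both $\kappa_-(a)$ and $\kappa_+(a)$ tend to $\log m/\log(1/\beta)$ as $a\to0$.

*Proof.* For $a\le1$, Theorem 1 with $d=2$ and $k=1$ gives
$$\kappa_+(a)\le\min\Big\{\frac{\log m}{\log(1/\beta)},\ \frac4a\Big\}\le\frac{4+\log m}{a+\log(1/\beta)} .$$

Fix $\delta$ with $C_0a<\delta\le1/32$. Apply Lemma 4 with $\rho=\epsilon^a$ and $n=\lfloor\nu\log(1/\epsilon)\rfloor$. The bound on the loss is at least a constant times
$$\epsilon^{\,\nu(\log(1/\beta)+C_0\delta)+C_0a/\delta}.$$
For small $\epsilon$, this exceeds $\epsilon$ whenever the exponent is below $1$. Optimizing over $\nu$ gives
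$$\kappa_-(a)\ge\frac{(\log m-16\delta\log2)(1-C_0a/\delta)}{\log(1/\beta)+C_0\delta}.$$
The choice $\delta=2C_0a$, with $a_0=1/(64C_0)$, proves the lower bound. The choice $\delta=\sqrt a$ proves the limit. ∎

### 5.5 Approximately Consistent Representations

An IER must recover the belief after every history, including those produced by exploration. The following notion relaxes that consistency property, (P2) of [1].

**Definition 2.** A representation is *$\epsilon$-consistent* for $\Theta$ if each $\theta\in\Theta$ has a decoder $B_\theta$ such that $\beta^t|\pi_h-B_\theta(s_h)|_1\le\epsilon$ for every $t$ and every history $h$ of length $t$ with positive probability.

Put $M=m|\mathcal G|$. The generic IER of [1, Example 1], cut at depth $N+O(1)$, is $\epsilon$-consistent and has $O(M^N)$ states.

**Theorem 6.** For every $\mathcal G$ and $\mathcal Z$, there is a class with two hidden states and one unknown probability for which every $\epsilon$-consistent representation has at least $M^{N-O(\sqrt N)}$ states.

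*Proof.* Number the pairs $(\gamma,z)$ from $0$ to $M-1$. Modify the buffer so that after pair number $j$, a redrawn bit equals $1$ with probability $j/(M-1)$. Every history has positive probability under its own prescriptions, and (4) holds for histories with $M$ in place of $m$.

Suppose there are fewer than $M^n$ states, where $n\le N$. Then two distinct histories of length $n$ share a state. By (4) and Lemma 1 with $\delta=\rho=N^{-1/2}$, their beliefs differ by at least $e^{-C\sqrt N}$ for some $p$, where $C$ depends only on $M$. Consistency forces $\beta^ne^{-C\sqrt N}\le\beta^N$. Hence $n\ge N-O(\sqrt N)$. ∎

Adding a redundant bit to this class does not help, since fixing that bit gives a consistent representation of the original class. The saving in Theorem 2 is therefore available for storing strategies, but not for recovering beliefs.

## 6. Conclusion

We determined the worst-case size of a memory that is fixed before the model is known. Even with two hidden states, the observation tree is optimal up to a factor $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$, and the generic IER of [1] has the optimal exponent for recovering beliefs. Small representations, such as the one for the broadcast channel in [1], must therefore rely on something more than a small state space. Accurate prior knowledge and redundant prescriptions are two resources that suffice.

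These results are asymptotic in $\epsilon$ and concern memory, not sample complexity. In particular, we do not claim that Q-learning finds the strategies of Theorems 1 and 2. For $k\ge2$ unknown probabilities, Theorem 1 gives an exponent of order at most $a^{-k}$, and we do not know whether this dependence on $k$ is necessary.

## References

[1] J. Arabneydi and A. Mahajan, "Reinforcement learning in decentralized stochastic control systems with partial history sharing," *American Control Conference*, 2015. arXiv:2012.02051.

[2] A. Nayyar, A. Mahajan and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[3] W. S. Lovejoy, "Computationally feasible bounds for partially observed Markov decision processes," *Operations Research*, vol. 39, 1991.

[4] E. Kutay, A. Eryilmaz and N. Shroff, "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414, 2026.

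[5] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Machine Learning Research*, vol. 23, 2022.

[6] O. Eberhard, M. Muehlebach and C. Vernade, "Partially observable reinforcement learning with memory traces," *ICML*, 2025. arXiv:2503.15200.

[7] J. Subramanian, A. Sinha, R. Seraj and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *J. Machine Learning Research*, vol. 23, 2022.

[8] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[9] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, vol. 79, 1999.

[10] B. Solomyak, "On the random series $\sum\pm\lambda^n$ (an Erdős problem)," *Annals of Mathematics*, vol. 142, 1995.

[11] L. Peshkin, N. Meuleau and L. P. Kaelbling, "Learning policies with external memory," *ICML*, 1999.

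[12] R. Toro Icarte et al., "The act of remembering: A study in partially observable reinforcement learning," arXiv:2010.01753, 2020.
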